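# M-Estimators with Non-Smooth ψ-Function – When Does the Deletion Formula Hold?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study regression $M$-estimators with fixed scale, bounded i.i.d. carriers, a positive smooth error density and a unique nondegenerate population minimum. The function $\psi$ is only required to be bounded, measurable and constant in each tail. The change of the estimate after deletion of one observation obeys the classical formula if and only if $\int(\psi(z+t)-\psi(z))^2dz=o(t)$. Hence continuity of $\psi$ is neither necessary nor sufficient for the formula. For some continuous redescending $\psi$, the change is not asymptotically a function of the deleted observation. For others, the largest change is $n^{-a+o_p(1)}$ with any prescribed $a>1$, although its mean is always of exact order $1/n$.

MSC 2020: 62J05, 62F35

Key words: $M$-estimators, sensitivity analysis, modulus of continuity, least trimmed squares.

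## Introduction and notation

A prime denotes transposition, $\|\cdot\|$ the Euclidean norm and $\|\cdot\|_2$ the norm of $L^2(\mathbb R)$. The data follow the model
$$Y_i=x_i'\beta^0+e_i,\qquad i=1,\dots,n,\quad \beta^0\in\mathbb R^p. \tag{1}$$

**Definition 1.** Let $K$ be a compact set with $\beta^0$ in its interior, and let $\rho(z)=\int_0^z\psi$. The $M$-estimator is
$$\hat\beta^{(n)}\in\arg\min_{\beta\in K}\sum_{i=1}^n\rho(Y_i-x_i'\beta). \tag{2}$$
Ties are broken by any measurable rule symmetric in the observations. The estimate computed without the $\ell$-th observation is denoted $\hat\beta^{(n-1,\ell)}$.

**Assumptions $\mathcal A$.**

(i) The pairs $Z_i=(x_i,e_i)$ are i.i.d., $x_1$ is independent of $e_1$, $\|x_1\|\le1$, and $Q=Ex_1x_1'$ is regular. The density $f$ of $e_1$ is positive and continuously differentiable.

(ii) $\psi$ is a Borel function, $|\psi|\le1$, and $\psi$ is constant on $(-\infty,-z_0)$ and on $(z_0,\infty)$ for some $z_0$.

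(iii) $M(\beta)=E[\rho(Y_1-x_1'\beta)-\rho(e_1)]$ is positive on $K\setminus\{\beta^0\}$, and $\gamma=\frac{d}{dt}E\psi(e_1+t)\big|_{t=0}>0$.

**Remark 1.** Suppose that $f$ is even and strictly decreasing on $\mathbb R^+$, and that $\psi$ is odd, nonnegative on $\mathbb R^+$ and positive on an interval. Then (iii) holds, because $E\psi(e_1+t)=\int_0^\infty\psi(z)[f(z-t)-f(z+t)]\,dz$.

By the *deletion formula* we mean the statement
$$n\big(\hat\beta^{(n)}-\hat\beta^{(n-1,\ell)}\big)=\gamma^{-1}Q^{-1}x_\ell\,\psi(e_\ell)+o_p(1). \tag{3}$$
By symmetry, the choice of $\ell$ is immaterial.

Víšek's representation of this difference for the least trimmed squares [16] contains an additional random term $R_n^*$. He relates it to the behaviour of $M$-estimators with discontinuous $\psi$, and names continuous, preferably redescending, $\psi$ as a remedy. We determine, under $\mathcal A$, exactly how far this remedy works. The deciding quantity is
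$$\omega(t)=\sup_{0\le h\le t}\|\psi(\cdot+h)-\psi\|_2^2, \tag{4}$$
which always tends to zero with $t$. Theorem 2 is the main result. Theorems 3 and 4 describe two ways in which (3) fails.

Without loss of generality $\beta^0=0$. We write $\hat\beta=\hat\beta^{(n)}$, $Z=(Z_1,\dots,Z_n)$, and
$$\rho_i(\beta)=\rho(e_i-x_i'\beta)-\rho(e_i),\qquad L=\sum_{i=1}^n\rho_i,\qquad \Delta_n=\max_\ell\|\hat\beta-\hat\beta^{(n-1,\ell)}\|,$$
$$\xi_i=x_i\psi(e_i),\qquad \Sigma=E\xi_1\xi_1',\qquad A=\gamma Q,\qquad q(v)=\tfrac12v'Av .$$
Each $\rho_i$ is 1-Lipschitz. The function $M$ is twice continuously differentiable with Hessian $A$ at $0$. Moreover, $E\xi_1=0$ and $\Sigma$ is regular. Further put
$$\delta_h^2g(z)=g(z+h)-2g(z)+g(z-h),\qquad \nu(t)=t^{-1}\|\delta_t^2\rho\|_2 .$$
The letters $c,C$ stand for positive constants depending only on the objects in $\mathcal A$.

For bounded shifts, the differences of $\psi$ and the second differences of $\rho$ vanish outside a fixed interval, on which $c\le f\le C$. Their second moments are therefore comparable with their squared $L^2$-norms. Integration along a segment then gives, for $\|\beta\|,\|\bar\beta\|\le\varepsilon\le1$,
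$$E\big[\rho_i(\bar\beta)-\rho_i(\beta)+\xi_i'(\bar\beta-\beta)\big]^2\le C\omega(\varepsilon)\|\bar\beta-\beta\|^2. \tag{5}$$
Similarly, if $b=o_p(1)$ is independent of $Z_i$, then for fixed $B$
$$\sup_{\|v\|\le B}\big|n[\rho_i(b+v/n)-\rho_i(b)]+\xi_i'v\big|\le\int_{-B}^B|\psi(e_i-x_i'b+u/n)-\psi(e_i)|\,du=o_p(1). \tag{6}$$

## Sensitivity analysis of the M-estimators

Assumptions $\mathcal A$ are in force throughout. The first assertion is standard.

**Assertion 1.** We have $\sqrt n\,\hat\beta=A^{-1}n^{-1/2}\sum_i\xi_i+o_p(1)$, and every moment of $\sqrt n\|\hat\beta\|$ is bounded. Moreover,
$$\kappa_n:=E[nM(\hat\beta)-L(\hat\beta)]\to\kappa:=\operatorname{tr}(A^{-1}\Sigma)>0 .$$

**Proof.** Let $S(\varepsilon)=\sup_{\|\beta\|\le\varepsilon}|L-nM|$. The entropy bound for Lipschitz classes gives $ES(\varepsilon)^k\le C_k(\varepsilon\sqrt n)^k$ ([13], Theorem 2.14.1).

Since $L(\hat\beta)\le0$ and $M\ge c\|\beta\|^2$ on $K$, the event $2^j<\sqrt n\|\hat\beta\|\le2^{j+1}$ implies $S(2^{j+1}n^{-1/2})\ge c4^j$. So its probability is at most $C_k2^{-jk}$. This bounds the moments of $\sqrt n\|\hat\beta\|$ and, by the Cauchy–Schwarz inequality, those of $(nM-L)(\hat\beta)$.

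The $\rho_i$ are Lipschitz and almost surely differentiable at $0$. Hence Theorem 5.23 and Lemma 19.31 of [12] give the representation of $\hat\beta$ and the relation $(nM-L)(\hat\beta)=\hat\beta'\sum_i\xi_i+o_p(1)$. The limit of $\kappa_n$ follows. $\square$

For a scale $t$ with $n^{-1}\le t\le n^{-1/2}$, put
$$D=nt,\qquad F_\beta(v)=\frac{L(\beta+tv)-L(\beta)}{nt^2},\qquad r=5p .$$
The next assertion describes $F_\beta$ at the random point $\beta=\hat\beta$.

**Assertion 2.** Let $B\ge1$, $0<\eta\le1$, $n\ge n(B,\eta)$ and $s\ge\sup_{h\le t}\nu(h)/(t\sqrt n)$. Outside an event of probability at most
$$P(\sqrt n\|\hat\beta\|>B)+CB^p\eta^{-r}\big(s^r+s^2D^{2-r}\big), \tag{7}$$
we have for all $\|v\|,\|\bar v\|\le3$
$$\big|(F_{\hat\beta}-q)(v)-(F_{\hat\beta}-q)(\bar v)\big|\le\eta\|v-\bar v\|^{1/2}+C\sqrt\eta\,\|v-\bar v\|. \tag{8}$$
In particular, $|F_{\hat\beta}-q|\le C\sqrt\eta$ on this ball.

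**Proof.** Let $[g]$ denote the Hölder seminorm of order $\frac12$ on the ball of radius 4. Let $\mathcal G$ be a $t$-net of the ball of radius $Bn^{-1/2}$, with at most $(3B/(t\sqrt n))^p$ points.

Fix $\beta\in\mathcal G$ and put $N(v)=(L-nM)(\beta+tv)/(nt^2)$. For $\|h\|\le1$ and bounded $v$, the variable $\delta_h^2N(v)$ is a sum of independent centred terms bounded by $4\|h\|/D$. Its variance is at most $Cs^2\|h\|^2$. By Lemma A.1, its $L^r$-norm is at most $C\sigma\|h\|$, where $\sigma^r=s^r+s^2D^{2-r}$.

Take a smooth even probability density $k$ supported in the unit ball. Let $N^\circ$ be $N$ minus the first-order Taylor polynomial of $N*k$ at $0$. The identities
$$N*k-N=\tfrac12\int\delta_h^2N\,k(h)\,dh,\qquad \partial_{ij}(N*k)=\tfrac12\int\delta_h^2N\,\partial_{ij}k(h)\,dh$$
show that $N^\circ(v)$ has $L^r$-norm at most $C\sigma$ for $\|v\|\le5$. For $\|h\|\le1$, choose $j$ with $\frac12<2^j\|h\|\le1$ and write
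$$N^\circ(v+h)-N^\circ(v)=2^{-j}\big[N^\circ(v+2^jh)-N^\circ(v)\big]-\sum_{i=0}^{j-1}2^{-i-1}\delta^2_{2^ih}N(v+2^ih).$$
The $L^r$-norm of this increment is at most $C\sigma\|h\|^{3/4}$, so Lemma A.1 gives $E[N^\circ]^r\le C\sigma^r$. The same bound holds for the contributions $N_1^\circ,N_2^\circ$ of the two halves of the sample.

By continuity of the Hessian of $M$, for large $n$
$$F_\beta(v)=\text{const}+g'v+q(v)+N^\circ(v)+\epsilon(v),\qquad[\epsilon]\le\eta/2, \tag{9}$$
with a random vector $g$. Suppose that $\hat\beta=\beta+tv_0$ with $\|v_0\|\le1$. Then $F_\beta(v_0-g/\|g\|)\ge F_\beta(v_0)$, whence $\|g\|\le C(1+[N^\circ])$. With $u_j$ the coordinate vectors, it follows that
$$\Gamma_\beta:=(F_\beta(u_j))_{j\le p}\quad\text{satisfies}\quad\|\Gamma_\beta\|\le C(1+[N^\circ]).$$

Here $\Gamma_\beta=D^{-1}\sum_i\zeta_i$, where the $\zeta_i$ are i.i.d. with coordinates bounded by 1. By (5), $\zeta_i+\xi_i\to0$ in mean square, uniformly in $\beta\in\mathcal G$. By Lemma A.2, the contribution of either half of the sample to $\Gamma_\beta$ falls into a given ball of radius $\lambda\ge1$ with probability at most $C(\lambda t\sqrt n)^p$.

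Suppose also that $[N^\circ]>\eta/2$, and let $j\in\{1,2\}$ index the half with the larger seminorm. Then $[N_j^\circ]>\eta/4$ and $\|\Gamma_\beta\|\le C(1+[N_j^\circ])$. For each of the two values of $j$ we condition on the $j$-th half and obtain
$$P\big(\|\hat\beta-\beta\|\le t,\ [N^\circ]>\eta/2\big)\le C(t\sqrt n)^p\sum_{j=1}^2E\big\{(1+[N_j^\circ])^p;\ [N_j^\circ]>\eta/4\big\}\le C(t\sqrt n)^p(\sigma/\eta)^r .$$
Summation over $\mathcal G$ gives (7).

Outside the exceptional event, (9) yields $F_{\hat\beta}(v)=q(v)+\bar g'v+\bar\epsilon(v)$ for $\|v\|\le3$, where $\bar\epsilon(0)=0$ and $\bar\epsilon$ has Hölder seminorm at most $\eta$. Since $F_{\hat\beta}\ge0$ at $v=-\sqrt\eta\,\bar g/\|\bar g\|$, we get $\|\bar g\|\le C\sqrt\eta$. $\square$

**Theorem 1.** Under Assumptions $\mathcal A$, for all large $n$,
$$c/n\le E\|\hat\beta^{(n)}-\hat\beta^{(n-1,\ell)}\|\le E\Delta_n\le C/n .$$

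**Proof.** Let a random set $I$ contain each index independently with probability $\theta$. Replace the $Z_i$, $i\in I$, by independent copies, and mark the quantities of the new sample by a star. We call this *$\theta$-resampling*. Put
$$\mathcal R=L^*(\hat\beta)-L^*(\hat\beta^*)\ge0,\qquad \mathcal R^*=L(\hat\beta^*)-L(\hat\beta)\ge0 .$$
The two samples are exchangeable. Hence
$$E\mathcal R=E\mathcal R^*=E[L^*(\hat\beta)-L(\hat\beta)]=\theta\kappa_n,\qquad \mathcal R+\mathcal R^*=(L^*-L)(\hat\beta)-(L^*-L)(\hat\beta^*). \tag{10}$$
For $I=\{\ell\}$ the same identities hold with $\theta=1/n$. They give
$$2\kappa_n/n\le2E\|\hat\beta-\hat\beta^*\|\le4E\|\hat\beta-\hat\beta^{(n-1,\ell)}\|,$$
which is the lower bound.

For the upper bound take $\theta=m/n$, with $m$ fixed. Let $\bar\beta=\hat\beta^{(n-1,\ell)}$ for an index $\ell$ attaining $\Delta_n$. Then
$$L(\bar\beta)-L(\hat\beta)\le\rho_\ell(\bar\beta)-\rho_\ell(\hat\beta)\le\Delta_n. \tag{11}$$
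Suppose that $\|\hat\beta\|,\|\bar\beta\|\le\varepsilon$, and condition on $Z$. The variable $X=L^*(\hat\beta)-L^*(\bar\beta)$ has mean
$$(1-\theta)[L(\hat\beta)-L(\bar\beta)]+m[M(\hat\beta)-M(\bar\beta)]\ge-(1+Cm\varepsilon)\Delta_n .$$
After centring, it is a sum of independent terms bounded by $4\Delta_n$. By (5), its variance is at least $cm\Delta_n^2$ for all small $\varepsilon$.

Choose $m$ with $cm\ge144$, and then $\varepsilon$ with $Cm\varepsilon\le1$. Since $\mathcal R\ge X_+$, Lemma A.1 gives $E(\mathcal R\mid Z)\ge3\Delta_n-2\Delta_n$. By Assertion 1, the probability that some of the $n+1$ estimates has norm above $\varepsilon$ is $o(1/n)$. Thus
$$n\Delta_n\le E(n\mathcal R\mid Z)+\epsilon_n,\qquad E|\epsilon_n|\to0, \tag{12}$$
and (10) finishes the proof. $\square$

**Theorem 2.** Under Assumptions $\mathcal A$, the deletion formula (3) holds if and only if $\omega(t)=o(t)$ as $t\to0$.

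**Proof.** *Sufficiency.* Let $G$ be the function $F_{\hat\beta}-q$ for $t=1/n$. For $t=D/n$, the function $F_{\hat\beta}-q$ is then $D^{-2}G(Dv)$. For fixed $m$ put
$$V_m=n(\hat\beta^{(n+m)}-\hat\beta),\qquad W_m=\sum_{i=n+1}^{n+m}\xi_i .$$
Theorem 1 gives $V_m=O_p(1)$. For the enlarged sample, $\hat\beta^{(n+m)}$ is at least as good as $\hat\beta+A^{-1}W_m/n$. By (6), this means that
$$q(V_m-A^{-1}W_m)\le G(A^{-1}W_m)-G(V_m)+o_p(1). \tag{13}$$

If $\omega(t)=o(t)$, then for fixed $D$ we may take $s^2=\omega(t)/(tD)\to0$ in Assertion 2 (see Lemma A.4). So $G\to0$ in probability, uniformly on bounded sets. Now (13) with $m=1$ gives (3).

*Necessity.* Assume that (3) holds but $\omega(t)\ne o(t)$. We first extend (3) to the resampling of many observations. This forces $L$ to be unusually close to a paraboloid near $\hat\beta$. A counting argument then shows that such a place is unlikely to exist.

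*Step 1: $n\Delta_n$ is uniformly integrable.* For $\theta$-resampling put $W=\sum_{i\in I}(\xi_i^*-\xi_i)$. Take $\theta=m/n$ as in (12), so that $|I|=O_p(1)$.

Repeated use of (3) shows that $\hat\beta$ and $\hat\beta^*$ lie within $O_p(1/n)$ of the estimate $b$ computed without the indices in $I$. It also shows that $n(\hat\beta^*-\hat\beta)=A^{-1}W+o_p(1)$. By (10), and (6) with this $b$,
$$n(\mathcal R+\mathcal R^*)=W'A^{-1}W+o_p(1).$$
The vector $W$ converges in law to a centred compound Poisson vector with covariance $2m\Sigma$. So the limit law of the nonnegative variable $n(\mathcal R+\mathcal R^*)$ has mean $2m\kappa$. By (10), this is also the limit of the means. Therefore $n\mathcal R$ is uniformly integrable, and by (12) so is $n\Delta_n$.

*Step 2: resampling of many observations.* Let $R_{n\ell}$ be the remainder in (3). For fixed $B$, the mean of $n^{-1}\sum_\ell\min(\|R_{n\ell}\|^2,B)$ tends to zero. Also $\max_\ell\|R_{n\ell}\|\le n\Delta_n+C$. Hence Step 1 gives
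$$\alpha_n:=E\Big(n^{-1}\sum_\ell\|R_{n\ell}\|^2\Big)^{1/2}\to0. \tag{14}$$

Put $U=n\hat\beta-A^{-1}\sum_i\xi_i$. The vector $U-R_{n\ell}$ does not depend on $Z_\ell$. Apply Lemma A.3 to $\phi=\exp(\mathrm iu'U/\sqrt{\theta n})$, with $\phi_\ell$ obtained by substituting $U-R_{n\ell}$ for $U$. We get $E|\phi-\phi^*|^2\le6\|u\|\alpha_n$ for every $u\in\mathbb R^p$. So the characteristic function of $(U^*-U)/\sqrt{\theta n}$ tends to 1. For every sequence $\theta\in(0,\frac12]$, therefore,
$$n(\hat\beta^*-\hat\beta)=A^{-1}W+o_p(\sqrt{\theta n}). \tag{15}$$

*Step 3: choice of the scale.* By Lemma A.4, there are $c_0>0$ and a sequence $t\to0$ with $\nu(t)^2\ge c_0t$. The function $\nu$ is continuous and tends to zero at $0$. Replacing each $t$ by a maximizer of $\nu$ on $(0,t]$, we may assume that also $\nu(h)\le\nu(t)$ for $h\le t$.

Fix a small $s>0$. The constants $c,C$ will not depend on $s$. Take
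$$n=\big\lceil\nu(t)^2/(s^2t^2)\big\rceil,\qquad\theta=nt^2 .$$
Then $n\to\infty$, $\theta\to0$ and $\sqrt{\theta n}=D\ge c_0s^{-2}$. Along a subsequence, $D\to D_\infty\le\infty$. Write $F=F_{\hat\beta}$, $w^*=W/D$ and $v^*=(\hat\beta^*-\hat\beta)/t$. We claim that
$$v^*=A^{-1}w^*+o_p(1),\qquad \inf_{\|v\|\le3}\big[F(v)-w^{*\prime}v\big]\ge F(v^*)-w^{*\prime}v^*-o_p(1). \tag{16}$$

The first relation is (15). For the second, let $b$ be the estimate obtained when the indices in $I$ receive a third independent set of observations. By (15), $b$ lies within $O_p(t)$ of $\hat\beta$ and of $\hat\beta^*$. Conditionally on $I$ and $b$, consider
$$\Xi(v)=\frac{(L^*-L)(b+tv)-(L^*-L)(b)}{nt^2}+w^{*\prime}v$$
on a fixed ball. The increment $\Xi(v)-\Xi(\bar v)$ is a sum of $|I|=O_p(D^2)$ independent symmetric terms bounded by $4\|v-\bar v\|/D$. By (5), each term has variance $o_p(1)\|v-\bar v\|^2/D^2$, uniformly in $v,\bar v$. Lemma A.1 gives $\sup|\Xi|=o_p(1)$. Since $\hat\beta^*$ minimizes $L^*$, (16) follows.

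*Step 4: $F$ is very close to $q$.* The conditional law of $w^*$ given $Z$ converges weakly, in probability, to a nonrandom limit.

- If $D_\infty<\infty$, the law of large numbers for the $\xi_i$ shows that the limit is compound Poisson, with jumps distributed as $(\xi_1-\xi_2)/D_\infty$.
- If $D_\infty=\infty$, the conditional mean is $O_p(\sqrt\theta)$, and the Lindeberg theorem gives the limit $N(0,2\Sigma)$.

Choose a basis of $\mathbb R^p$ in the support of $\xi_1-\xi_2$, and let $\Lambda$ be the lattice that it generates. In both cases, the support of the limit contains $\tau\Lambda$ for some fixed $\tau\in(0,s^2/c_0]$.

Every neighbourhood of a point $w\in\tau\Lambda$ has positive limiting probability. So (16) implies that the following event has probability tending to one. For each of the finitely many $w\in\tau\Lambda$ with $\|A^{-1}w\|\le2.5$, there is $v_w$ such that
$$\|v_w-A^{-1}w\|\le\tau^2,\qquad F(v)-F(v_w)\ge w'(v-v_w)-\tau^2\quad\text{for }\|v\|\le3 .$$

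For neighbouring lattice points $w,\bar w$, use this inequality in both directions. It gives
$$F(v_{\bar w})-F(v_w)=w'(v_{\bar w}-v_w)+O(\tau^2)=q(v_{\bar w})-q(v_w)+O(\tau^2).$$
Now sum along lattice paths of length $O(1/\tau)$. We find that $F-q$ is constant up to $Cs^2$ on a set which comes within $Cs^2$ of every point of the ball $\|v\|\le2$.

Choose $B$ with $P(\sqrt n\|\hat\beta\|>B)\le\frac12$ for all $n$, and apply Assertion 2 with $\eta=\sqrt s$. By (8), $F-q$ varies by at most $Cs^{3/2}$ over distances $Cs^2$. Since $F(0)=0$, we conclude that with probability at least $\frac12-Cs^{r/2}-o(1)$,
$$\sqrt n\|\hat\beta\|\le B\qquad\text{and}\qquad\sup_{\|v\|\le2}|F(v)-q(v)|\le Cs^{3/2}. \tag{17}$$

*Step 5: (17) is improbable.* Take the vector $a$ from Lemma A.4(b), and take $\mathcal G$, $\Gamma_\beta$, $\zeta_i$ from the proof of Assertion 2. If (17) holds, then some $\beta\in\mathcal G$ satisfies
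$$\|\Gamma_\beta\|\le C,\qquad|F_\beta(a)+F_\beta(-a)-a'Aa|\le Cs^{3/2}. \tag{18}$$
For fixed $\beta$ we have
$$F_\beta(a)+F_\beta(-a)=D^{-1}\sum_i\chi_i,\qquad\chi_i=t^{-1}\delta^2_{tx_i'a}\rho(e_i-x_i'\beta).$$
Here $|\chi_i|\le2$, $c\nu(t)^2\le E\chi_i^2\le C\nu(t)^2$, and $E\chi_i=O(t)=o(\nu(t))$.

Moreover, $E\chi_i\xi_i=o(\nu(t))$ uniformly in $\beta\in\mathcal G$. To see this, approximate $\psi f$ on the relevant interval, within $\varepsilon$ in $L^2$, by a smooth compactly supported function $g$. This changes $E(\chi_i\psi(e_i)\mid x_i)$ by at most $\varepsilon\nu(t)$. The remaining integral is $O(t)$, because the second difference can be moved from $\rho$ to $g$.

Recall that $\zeta_i+\xi_i\to0$ in mean square. Hence the covariance matrix of $(\zeta_i,\chi_i/\nu(t))$ has determinant at least $c$ for small $t$. The vectors $(\zeta_i/D,\ \chi_i/(Ds^{3/2}))$ have coordinates bounded by 1 if $s$ is small. So Lemma A.2 bounds the probability of (18) by
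$$C\Big(\frac D{\sqrt n}\Big)^p\frac{Ds^{3/2}}{\sqrt n\,\nu(t)}\le C(t\sqrt n)^p\sqrt s .$$
Summing over $\mathcal G$, we obtain $\frac12-Cs^{r/2}\le C\sqrt s$. This is false for small $s$. $\square$

**Theorem 3.** Let Assumptions $\mathcal A$ hold, and let $\omega(t)=O(t)$ but $\omega(t)\ne o(t)$. Then there is no measurable function $g$ such that
$$n\big(\hat\beta^{(n)}-\hat\beta^{(n-1,\ell)}\big)=g(x_\ell,e_\ell)+o_p(1).$$

**Proof.** In Assertion 2 we may take $s^2=C/D$, so the second term of (7) is summable over $D=2^j$. Hence for every $\varepsilon>0$ there is $D_0$ such that, for large $n$ and with probability at least $1-\varepsilon$,
$$|G(v)|\le\varepsilon(\|v\|^2+D_0^2)\qquad\text{for }\|v\|\le\sqrt n .$$
For small $\varepsilon$, (13) gives on this event
$$\|V_m-A^{-1}W_m\|^2\le C\varepsilon(\|W_m\|^2+D_0^2)+o_p(1).$$

Suppose that $g$ exists. Then $V_m=\sum_{i=n+1}^{n+m}g(Z_i)+o_p(1)$. Let first $n\to\infty$, then $m\to\infty$, and then $\varepsilon\to0$. Since $E\|W_m\|^2\le m$, we obtain
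$$\sum_{i=1}^m\big[g(Z_i)-A^{-1}\xi_i\big]=o_p(\sqrt m).$$
By the Kolmogorov–Rogozin inequality [4], a sum of $m$ nondegenerate i.i.d. real variables falls into a given unit interval with probability $O(m^{-1/2})$, uniformly in the interval. So the summands above are constant, and hence zero. Thus (3) holds, contrary to Theorem 2. $\square$

**Theorem 4.** Let Assumptions $\mathcal A$ hold, and let $ct^{2H}\le\omega(t)\le Ct^{2H}$ for small $t$, where $0<H<\frac12$. Then
$$\Delta_n=O_p\big((n^{-1}\log n)^{1/(2H)}\big).$$
If $\psi$ is also Hölder continuous of order $H$, then $\Delta_n\ge c(n\log n)^{-1/(2H)}$ with probability tending to one.

**Proof.** We repeat the argument of Theorem 1 with a small perturbation of the disturbances. Let $t\le n^{-1/2}$ satisfy $nt^{2H}\ge B\log n$, where $B$ is a large constant. Put $J=\{z:|z|\le z_0+\max_K\|\beta\|+3\}$.

Given $e_i$, draw $h$ uniformly from $[-t,t]$. If $e_i$ and $e_i+h$ both lie in $J$, put $\tilde e_i=e_i+h$ with probability $\min\{1,f(e_i+h)/f(e_i)\}$. In all other cases put $\tilde e_i=e_i$. This is a Metropolis step, so $(e_i,\tilde e_i)$ is exchangeable. Define
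$$d_i(\beta)=\rho(\tilde e_i-x_i'\beta)-\rho(e_i-x_i'\beta),\qquad m_i(\beta)=E(d_i(\beta)\mid Z_i),$$
$$\sigma_i^2(\beta,\bar\beta)=E\big([d_i(\beta)-d_i(\bar\beta)]^2\mid Z_i\big).$$
These functions are Lipschitz in $\beta,\bar\beta\in K$ with a fixed constant. Since $t\ge n^{-1/(2H)}$, it suffices below to consider a net with $n^C$ points.

We have $Em_i(\beta)=0$ and $|m_i|\le t$, and $m_i=0$ for $e_i\notin J$. If $e_i\in J$ is farther than $t$ from the ends of $J$, then
$$m_i(\beta)=\tfrac12E_h\,\delta_h^2\rho(e_i-x_i'\beta)+O(t^2).$$
So $Em_i(\beta)^2\le C(t^2\omega(t)+t^3)\le Ct^{2+2H}$. Bernstein's inequality gives
$$ES\le Ct^{1+H}\sqrt{n\log n},\qquad\text{where } S=\sup_{\beta\in K}\Big|\sum_im_i(\beta)\Big|. \tag{19}$$

Next, $0\le\sigma_i^2\le4t^2$. After an accepted step, $d_i(\beta)-d_i(\bar\beta)$ is a mixed difference of $\rho$ with steps $h$ and $x_i'(\bar\beta-\beta)$. Wherever this difference is nonzero, the acceptance probability is at least $\frac12$. Lemma A.4(c) therefore gives $E\sigma_i^2\ge ct^{2+2H}$ for $t/2\le\|\beta-\bar\beta\|\le3t$. By Chernoff's bound, outside an event of probability $n^C\exp(-cnt^{2H})\le1/n$,
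$$\sum_i\sigma_i^2(\beta,\bar\beta)\ge cnt^{2+2H}\qquad\text{whenever }t\le\|\beta-\bar\beta\|\le2t. \tag{20}$$

Form the starred sample by replacing each $e_i$ with $\tilde e_i$, independently with probability $\theta=C_1/(nt^{2H})\le\frac12$. The resulting change of the minimum in (2) is bounded and symmetric, so it has mean zero. Hence
$$E\mathcal R=\theta E\sum_im_i(\hat\beta)\le\theta ES .$$

Suppose that $t\le\Delta_n\le2t$ and that (20) holds. Take $\bar\beta$ and $X$ as in the proof of Theorem 1. Given $Z$, the mean of $X$ is at least $-2t-2\theta S$, by (11). Its centred summands are bounded by $4t$. Its variance is at least $\theta(1-\theta)\sum_i\sigma_i^2\ge144t^2$ if $C_1$ is large. Lemma A.1 gives $E(\mathcal R\mid Z)\ge t-2\theta S$. Together with (19), this yields
$$P(t\le\Delta_n\le2t)\le\frac{3\theta ES}t+\frac1n\le C\sqrt{\frac{\log n}{nt^{2H}}}+\frac1n .$$
Sum over dyadic values of $t$, and use Theorem 1 for the event $\Delta_n>n^{-1/2}$. The result is
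$$P\big(\Delta_n>(Bn^{-1}\log n)^{1/(2H)}\big)\le CB^{-1/2}+o(1),$$
which is the upper bound.

For the lower bound, put $\Psi(\beta)=\sum_ix_i\psi(e_i-x_i'\beta)$ and $t=c_1(n\log n)^{-1/(2H)}$. Hoeffding's inequality on a net shows that, with probability tending to one,
$$\sup_{\beta,\bar\beta\in K,\ \|\beta-\bar\beta\|\le t}\|\Psi(\beta)-\Psi(\bar\beta)\|\le Cnt+Ct^H\sqrt{n\log n}+o(1)=Cc_1^H+o(1).$$
With probability tending to one, all the estimates are interior to $K$. They then satisfy the normal equations, so
$$\Psi(\hat\beta^{(n-1,\ell)})-\Psi(\hat\beta)=x_\ell\,\psi(e_\ell-x_\ell'\hat\beta^{(n-1,\ell)})=\xi_\ell+o_p(1),$$
uniformly in $\ell$. Also $\max_\ell\|\xi_\ell\|\ge c$ with probability tending to one. For small $c_1$ this forces $\Delta_n>t$. $\square$

We now apply the theorems to explicit functions. Let $\psi_0(z)=z(1-z^2)_+^2$ be Tukey's biweight. For $0<H<1$ and $0<\varepsilon<2^H-1$, put
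$$\psi_H(z)=\psi_0(z)\Big(1+\varepsilon\sum_{j\ge1}2^{-jH}\cos2^jz\Big).$$
This function is odd, continuous and redescending. It is uniformly close to $\psi_0$ for small $\varepsilon$.

**Corollary 1.** Let (i) of $\mathcal A$ hold, with $f$ even and strictly decreasing on $\mathbb R^+$.

(a) If $\psi$ satisfies $\mathcal A$ and has bounded variation, then (3) holds if and only if $\psi$ has no jumps.

(b) For $\psi_H$, formula (3) holds if and only if $H>\frac12$. For $H=\frac12$, the conclusion of Theorem 3 holds. For $H<\frac12$, we have $\Delta_n=n^{-1/(2H)+o_p(1)}$.

(c) Formula (3) holds for the function equal to $\psi_0(z)\big[1+\frac12\sin\log\log\big(4/\big||z|-\tfrac12\big|\big)\big]$ on $[-1,1]\setminus\{\pm\frac12\}$ and to zero elsewhere. This function has irremovable discontinuities at $\pm\frac12$.

**Proof.** (a) We have
$$h^{-1}\|\psi(\cdot+h)-\psi\|_2^2=\iint(1-|y-z|/h)_+\,d\psi(y)\,d\psi(z).$$
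This tends to the sum of the squared jumps, as in Wiener's classical theorem.

(b) Assumptions $\mathcal A$ hold by Remark 1. The Weierstrass series is Hölder continuous of order $H$, so $\omega(t)\le Ct^{2H}$. For $h=\pi2^{-j}$,
$$\int[\psi_H(z+h)-\psi_H(z)]\,\psi_0(z)\cos2^jz\,dz=-2\int\psi_H\psi_0\cos2^jz\,dz+O(h)=-\varepsilon2^{-jH}\|\psi_0\|_2^2+O(h).$$
The last step uses $\int\psi_0^2\cos\lambda z\,dz=O(1/\lambda)$. The Cauchy–Schwarz inequality and the monotonicity of $\omega$ now give $\omega(t)\ge ct^{2H}$. Apply Theorems 2–4.

(c) Let $g(y)=\sin\log\log(4/|y|)$. For $|y|\le1$ and small $h$, we have $|g(y+h)-g(y)|\le C\min(1,h/|y|)$. For $y=hu$ with fixed $u\ne0,-1$, this difference tends to zero with $h$. The substitution $y=hu$ and dominated convergence give $\omega(t)=o(t)$. $\square$

## Conclusions

The deletion formula was derived for smooth $\rho$ by Rubio, Quintana and Víšek [8]; see Reeds [7] for the related theory of the jackknife. Víšek [14], [15] compared continuous and discontinuous $\psi$, and he extended the comparison to the least trimmed squares in [16]. Croux [2] showed that the empirical influence function of the median has a random limit. To our knowledge, these studies concern piecewise smooth $\psi$, and no necessary and sufficient condition was known.

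Under $\mathcal A$, Corollary 1(a) confirms the dichotomy of [16] for all $\psi$ of bounded variation, including singular ones. Theorem 3 also covers $\psi(z)=zI\{|z|\le u\}/u$ for $f$ as in Remark 1. This is the score of the least trimmed squares with the cut-off held fixed, and no function of the deleted observation describes its deletion effect.

Beyond bounded variation, the dichotomy fails in both directions. Hölder continuity of order above $\frac12$ suffices for (3), while order $\frac12$ does not. Every estimator considered here is asymptotically normal, and the mean of its deletion effect is of order $1/n$. Nevertheless, in the setting of Theorem 4, the jackknife estimate of the covariance of $\sqrt n\,\hat\beta$ tends to zero, since it is $O((n\Delta_n)^2)$. When $\omega(t)=o(t)$, it is consistent by (14).

Our results concern global minimizers, a fixed scale and bounded random carriers. They do not cover the data-dependent cut-off of the least trimmed squares itself. A logarithmic gap remains in Theorem 4.

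Several ideas are borrowed. The first identity in (10) is the relation between stability and generalization used in learning theory [9]. The study of near-minimizers by resampling is in the spirit of [1]. Lemma A.3 adapts Ledoux's proof of Buser's inequality [6]; see also [3]. The behaviour in Theorem 4 is analogous to the devil's staircase found for the Burgers equation with rough initial data [10], [11].

## Appendix

**Lemma A.1.** (a) Let $S$ be a sum of independent centred variables bounded by $a$, with variance $\sigma^2$. Then $E|S|^r\le C_r(\sigma^r+\sigma^2a^{r-2})$ for $r\ge2$. If $\sigma\ge a$, then $ES_+\ge\sigma/4$.

(b) Let $g$ be a continuous process on a ball in $\mathbb R^p$, and let $r=5p$. If $E|g(v)-g(\bar v)|^r\le\sigma^r\|v-\bar v\|^{3r/4}$, then the Hölder seminorm of $g$ of order $\frac12$ has $r$-th moment at most $C\sigma^r$. Here $C$ depends only on $p$ and the ball.

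**Proof.** The first bound is Rosenthal's inequality, and (b) is Kolmogorov's continuity criterion. If $\sigma\ge a$, then $ES^4\le4\sigma^4$. Hölder's inequality then gives $2ES_+=E|S|\ge\sigma/2$. $\square$

**Lemma A.2.** Let $X_1,\dots,X_n$ be i.i.d. in $[-1,1]^d$ with regular covariance matrix $V$. Their sum falls into a given ball of radius $\lambda\ge1$ with probability at most $C_d\lambda^d\det(nV)^{-1/2}$.

**Proof.** By covering, it suffices to take $\lambda=1$. Esseen's inequality [4] bounds the probability by $C_d\int_{\|u\|\le1/d}|\varphi(u)|^n\,du$, where $\varphi$ is the characteristic function of $X_1$. On this ball, $|\varphi(u)|^2=E\cos u'(X_1-X_2)\le\exp(-cu'Vu)$. Integrate this bound. $\square$

**Lemma A.3.** Let $\phi(Z)$ be complex-valued with $|\phi|\le1$. For each $\ell$, let $\phi_\ell$ be a bounded function that does not depend on $Z_\ell$. For $\theta$-resampling with $\theta\le\frac12$,
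$$E|\phi-\phi^*|^2\le6\sqrt\theta\;E\Big(\sum_\ell|\phi-\phi_\ell|^2\Big)^{1/2}.$$

**Proof.** Let $E_\ell$ denote integration over $Z_\ell$. The operator $P_u=\exp(-u\sum_\ell(1-E_\ell))$ averages over $\vartheta$-resampling, where $\vartheta=1-e^{-u}$.

Condition on $Z$, and let $\iota_\ell$ be the indicator that $\ell$ is resampled. Then $(1-E_\ell)P_u\phi=-\vartheta^{-1}\operatorname{cov}(\phi^*,\iota_\ell)$. The $\iota_\ell$ are independent, so Bessel's inequality gives, pointwise,
$$\sum_\ell|(1-E_\ell)P_u\phi|^2\le(1-\vartheta)/\vartheta\le1/u .$$
With $\tau=-\log(1-\theta)\le2\theta$, we have
$$E|\phi-\phi^*|^2=2\langle\phi,\phi-P_\tau\phi\rangle=2\int_0^\tau\sum_\ell\big\langle\phi-\phi_\ell,(1-E_\ell)P_u\phi\big\rangle\,du .$$
Apply the Cauchy–Schwarz inequality to the sum over $\ell$, and integrate. $\square$

**Lemma A.4.** (a) We have $\nu(t)^2\le\omega(t)$. If $\nu(t)^2=o(t)$, then $\omega(t)=o(t)$.

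(b) For every $t>0$ there is $a\in\mathbb R^p$ with $\|a\|\le1$ and $E\|\delta^2_{tx_1'a}\rho\|_2^2\ge ct^2\nu(t)^2$.

(c) Let $\omega$ satisfy the hypothesis of Theorem 4. For small $t$ and $|h|,|k|\le3t$,
$$\|\rho(\cdot+h+k)-\rho(\cdot+h)-\rho(\cdot+k)+\rho\|_2^2\ge ch^2k^2t^{2H-2}.$$

**Proof.** (a) The inequality follows from $\delta_t^2\rho(z)=\int_0^t[\psi(z+u)-\psi(z+u-t)]\,du$.

For the second claim we use Marchaud's argument. The averages $\bar\psi_t=[\rho(\cdot+t)-\rho]/t$ satisfy $\|\bar\psi_t-\psi\|_2\to0$ as $t\to0$, and
$$\|\bar\psi_{2t}-\bar\psi_t\|_2=\nu(t)/2,\qquad\|\bar\psi_t(\cdot+t)-\bar\psi_t\|_2=\nu(t).$$
Hence $\|\psi(\cdot+t)-\psi\|_2\le\sum_{j\ge0}\nu(2^{-j}t)=o(\sqrt t)$.

(b) Away from zero, the Fourier transform of $\psi$ is a function $\hat\psi$. Put $d\mu=|\hat\psi|^2d\lambda/(2\pi)$. By Plancherel's theorem, $\|\psi(\cdot+h)-\psi\|_2^2=4\int\sin^2(\lambda h/2)\,d\mu$. Likewise, for all $h,k$, the left side in (c) equals
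$$16\int\lambda^{-2}\sin^2(\lambda h/2)\sin^2(\lambda k/2)\,d\mu. \tag{21}$$
Take $a=(u,0,\dots,0)'$, use (21) with $h=k=tx_1'a$, and average over $u\in[0,1]$. The claim follows from $P(|x_{11}|\ge c)\ge c$ and $\int_0^1\sin^4(uz)\,du\ge c\min(1,z^4)$.

(c) Averaging the first Plancherel identity over $h\in[0,t]$ gives $\mu(|\lambda|>1/t)\le C\omega(t)$. Hence
$$\omega(Bt)\le B^2t^2\int_{|\lambda|\le1/t}\lambda^2\,d\mu+C\omega(t).$$
With $B$ large and fixed, this yields $\int_{|\lambda|\le1/t}\lambda^2\,d\mu\ge ct^{2H-2}$. Now restrict (21) to $|\lambda|\le1/t$. $\square$
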